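# Many Arms Are Not Enough for Whittle: Restless Bandits That Count Their Own Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Whittle index policy for restless multi-armed bandits (RMABs) is justified by its behavior as the number of arms grows. Under a global attractor condition it is asymptotically optimal. We show that without this condition its long-run average reward per arm need not converge, and we come close to determining what it can do instead.

Fix $\epsilon>0$ and any sequence $f(B)\in[0,1]$ that can be approximated using $O(\log B)$ bits of memory. We construct an integer $M$ and a single finite, discrete-time, indexable arm whose transition probabilities are all positive. For every large $B$, with budget $B$ and $MB$ copies of this arm, the Whittle index policy obtains a fraction $f(B)\pm\epsilon$ of the optimal improvement over never acting. For example, it can obtain at least 99% for all large prime budgets and at most 1% for all large composite ones. Conversely, for positive transition probabilities and a non-vanishing optimal improvement, this fraction can always be approximated with $O(\log^2B)$ bits. Our instances are large and finely tuned. In them, the population measures its own size exactly from its random fluctuations.

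## 1 Introduction

In an RMAB, a planner shares a per-step budget among many arms, each of which is a Markov decision process. The standard heuristic is the Whittle index policy [18]. It is asymptotically optimal for indexable, ergodic arms whose mean-field dynamics have a globally attracting fixed point [8, 17]. Ghosh, Nagaraj, Jain and Tambe [10] observed that these conditions are seldom checked in deployments. They gave indexable examples on which the policy does poorly over finite or discounted horizons.

Suppose the arms are identical, indexable and ergodic, and the horizon is infinite, so that only the attractor condition is left unchecked. What can be said about the policy with many arms? The usual picture is that the population follows some other attractor, such as a cycle, and the reward converges to the average over it [8, 17]. The policy would then have a well-defined large-population performance, which a large enough simulation would reveal.

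The main result of this paper is that no such law holds in general. Up to an error $\epsilon$, and for all large populations, the performance of the policy on one fixed arm can follow **any sequence computable in logarithmic space** (Theorem 1). The budget is always the same exact fraction of the population, so rounding plays no role. The mean-field dynamics and the large-deviation rate function do not depend on the population size, so neither can predict the performance.

The second result is a converse. Performance curves can be approximated in log-squared space (Theorem 2). The possible curves therefore lie between two nearby complexity classes.

The proof turns the leftover budget into a signal that runs a noisy computer. The difficulty is that adding one unit of budget changes the size of the fluctuations only by a relative amount of order $1/B$. The computer must detect this change while subject to the same fluctuations. It must also start itself from an arbitrary state.

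## 2 Related Work

**Restless Bandits and Their Limits:** Weber and Weiss [17] proved asymptotic optimality under the global attractor condition and gave a counterexample without it. Verloop [16] extended the positive result to other priority policies. Gast, Gaujal and Yan [8] treated discrete time and showed that the mean-field map is piecewise affine. They found attracting cycles and noted that the reward then converges to the cycle average.

Other policies avoid the attractor condition [11]. In particular, Gast and Narasimha [9] proved that a rolling-horizon version of the mean-field planning (MFP) algorithm of [10] is near-optimal under a mixing assumption, which our instances satisfy. We know of no earlier instance on which the Whittle reward per arm fails to converge. The patients in our construction are adapted from the reliable patients of [10].

**Computation and Size Dependence:** Storing stacks as real numbers in saturated-linear networks is due to Siegelmann and Sontag [14]; see also [2]. Running a network on one node with delays appears in [15], with time-varying weights. The correspondence between noise level and memory is studied in [4]. Population protocols can simulate log-space machines [1], but their agents interact in pairs and can retain a leader. Our arms interact only through the budget and forget their state at a constant rate.

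Non-convergence in system size or temperature is known in statistical physics [5, 13]. We also borrow delta-sigma modulation [12] and the change-of-measure method of Freidlin and Wentzell [7].

## 3 Notation and Preliminaries

An *instance* consists of an arm $(S,\{0,1\},P,R)$ with rational data and an integer $M\ge2$. With budget $B$ there are $N=MB$ copies of the arm, and at most $B$ receive the active action $1$ in each step. Given their actions, the arms move independently. We write $\alpha=1/M$, and *mass* means a fraction of the $N$ arms. The instance is *positive* if every $P(s'|s,a)>0$.

Charge a single arm a price $\lambda$ per activation. The arm is *indexable* if each state has a threshold price, its *index*, below which the active action is optimal for average reward and above which the passive action is. The Whittle index policy activates the $B$ arms of highest index, breaking ties by a fixed order on states.

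Let $V_B^W$, $V_B^*$ and $V^0$ be the long-run average rewards per arm of the Whittle index policy, an optimal policy, and the policy that never acts. As in the tuberculosis experiments of [10], we measure improvement over the last of these:
$$\rho_B=\frac{V_B^W-V^0}{V_B^*-V^0}.$$
This ratio is unchanged by shifting or scaling the rewards.

A sequence $f:\mathbb N\to[0,1]$ is *log-space* if, for every $\epsilon>0$, some algorithm computes $f(B)$ within $\epsilon$ using $O(\log B)$ bits of memory.

We write $x^\pm=\max(\pm x,0)$ and $\sigma(x)=\min(x^+,1)$. Constants $C$ and $O(\cdot)$ may depend on the instance but not on $N$.

## 4 Failure Examples for the Many-Arm Limit

**Theorem 1.** *For every log-space sequence $f$ and every $\epsilon\in(0,1)$, there is a positive, indexable instance such that $|\rho_B-f(B)|\le\epsilon$ for all sufficiently large $B$.*

The instance can be computed from a rational $\epsilon$, an algorithm approximating $f$ within $\epsilon/2$, and its space bound. The conclusion does not depend on tie-breaking. It also holds if exactly $B$ arms must be activated.

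**Example 1.** Trial division uses $O(\log B)$ bits. So there is one instance with $\rho_B\ge0.99$ for all large prime $B$ and $\rho_B\le0.01$ for all large composite $B$. Since $V_B^*$ converges [9], $V_B^W$ does not.

**Example 2.** Given a Turing machine, let $f(B)=0$ if it prints a symbol at step $\lfloor\log_2B\rfloor$, and $f(B)=1$ otherwise. We obtain an instance with $\liminf\rho_B\ge0.99$ if the machine prints finitely often, and $\liminf\rho_B\le0.01$ otherwise. Neither set of machines is recursively enumerable. Hence no checkable system of certificates covers all the good instances, and none covers all the bad ones.

Some space restriction on $f$ is necessary. The next theorem is proved in Appendix A.

**Theorem 2.** *Consider a positive, indexable instance with $\lim_BV_B^*>V^0$. For every $\epsilon>0$, some algorithm computes $\rho_B$ within $\epsilon$, for all large $B$, using $O(\log^2B)$ bits of memory.*

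## 5 The Construction

The arm realizes a delay equation, the equation runs a network, and the network runs a program. Fix an integer $\Lambda\ge100/\epsilon$.

### 5.1 An RMAB from a Delay Equation

Partition $[-\Lambda-1,4]$ into finitely many rational intervals $I$, called *channels*, with $0$ among the endpoints. Let $\operatorname{sgn}(I)=\pm1$ be the side of $0$ on which $I$ lies. Let $\phi_I(y)$ be the length of the part of $I$ between $0$ and $y$. We shall realize the equation
$$y_t=\sum_I\sum_{j=1}^Jw_{I,j}\,\phi_I(y_{t-j}).$$
We require that the leftmost channel is $E=[-\Lambda-1,-1]$, that its weights are zero, and that all weights are rational with
$$|w_{I,j}|\le0.9,\qquad g_I:=\operatorname{sgn}(I)\sum_jw_{I,j}<1.\tag{1}$$

Some states are labeled *urgent* or *idle*. In these, the action does not affect the transition. Activating an urgent arm earns $2$, and all other rewards in these states are $0$. A base kernel $P^\circ$ has the following closed components. The constants $\gamma$ and $p_0$ are fixed below.

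- **A loop for each $I\ne E$.** The action at a decision state $s_I$ selects one of two branches, each with positions $1,\dots,J$, after which the arm returns to $s_I$. The *default* action is active if $\operatorname{sgn}(I)=-1$ and passive otherwise. Position $j$ is independently urgent with probability $\gamma^{-j}w_{I,j}^+$ on the default branch and $\gamma^{-j}w_{I,j}^-$ on the other. Otherwise it is idle.
- **Patients.** An *engaged* patient who is activated earns $1$ and stays engaged. If not activated, the patient becomes *lapsed* and stays so. Activating a lapsed patient earns $\lambda_0$. Passive rewards are $0$.
- **A coin.** In each step this two-state component is urgent with probability $p_0$ and idle otherwise.
- **One absorbing idle state.**

Choose rational $\lambda_0>0$ with $\lambda_0\big(\Lambda+\sum_{I\ne E}|I|(1-g_I)\big)\le1$, and rational $\lambda_I\in(0,\lambda_0)$ decreasing from left to right. The rewards at $s_I$ are $R(s_I,1)=r_I^+$ and $R(s_I,0)=r_I^-$, where
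$$r_I=\lambda_I+g_I(2-\lambda_I).$$

The actual kernel is $P=\gamma P^\circ+\eta\nu$ with $\eta=1-\gamma$. That is, each arm is *redrawn* from $\nu$ with probability $\eta$ in each step. The distribution $\nu$ gives mass $\mu|I|$ to each of the $J+1$ positions of loop $I$, and mass $\mu\Lambda$ to the patients, split evenly among the states concerned. It gives mass $\mu$ to the coin, split as $(p_0,1-p_0)$, and the rest to the absorbing state. Here
$$\mu=\alpha\Big/\Big(\Lambda+\tfrac32+\sum_{I,j}|I|\,w_{I,j}^+\Big).$$

Choose $M$ so large that the absorbing state has mass at least $3/4$. Then choose a rational $\eta>0$ with $\eta J\le\mu/4$ and $\gamma^J\ge0.9$.

Finally, choose $p_0$ so that under default actions the stationary mean urgent mass is $\alpha-\mu(\Lambda+1)$. Loop arms not redrawn since their last decision contribute $\mu\sum|I|w_{I,j}^+$, and other loop arms contribute at most $\eta J$. Hence $p_0\in[1/4,1/2]$, and the instance is positive.

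**Lemma 1.** *The arm is indexable. The indices are $2$ for urgent states, $1$ for engaged, $\lambda_0$ for lapsed, $\lambda_I$ for $s_I$, and $0$ for idle states.*

The proof is in Appendix B. Ties occur only among urgent states or among idle states, and affect neither transitions nor rewards.

### 5.2 A Delay Equation from a Network

A *network* has $n$ neurons. In one *round* they are updated in order, using the latest values:
$$v_i\leftarrow\sigma\Big(b_i+\sum_{i'}W_{ii'}v_{i'}\Big).$$
We require $|b_i|\le b_{\max}$, $|W_{ii'}|\le1/2$ and $\sum_iW_{ii'}\le0$. Neuron $n$ is the *output* and feeds no neuron. Set
$$L=4n,\quad J=(2\Lambda+1)L,\quad\beta=\frac1{100J},\quad\kappa=\frac{\beta}{100(n^2+b_{\max})},\quad p_i=\frac12+\frac i{4n}.$$

The positive channels are $[0,1],\dots,[3,4]$. Denote their values at time $t$ by $u_t^1,\dots,u_t^4$, and their sum by $U_t$. Neuron $i$ owns the channel $[-p_i-\kappa,-p_i]$, called its *window*, whose value is denoted $\kappa v_{i,t}$. The remaining channels have zero weights.

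A round takes $L$ steps, and neuron $i$ uses the time slot $4i-3$ modulo $L$. Let $j(i,i')\in\{4,8,\dots,L\}$ be congruent to $4(i-i')$ modulo $L$. The equation is
$$
\begin{aligned}
y_t={}&\tfrac12(U_{t-L}+U_{t-2L})+\tfrac\kappa8(u^2_{t-L}-2u^3_{t-L})&&\text{(pulse)}\\
&+\tfrac\kappa2v_{n,t-3}&&\text{(output)}\\
&-\beta\textstyle\sum_{j\le J,\ L\nmid j}u^1_{t-j}&&\text{(inhibition)}\\
&-\textstyle\sum_iq_i\,u^2_{t-(4i-3)}&&\text{(addressing)}\\
&-\tfrac12\textstyle\sum_{r=0}^{2\Lambda-1}u^4_{t-3-rL}&&\text{(burst)}\\
&-\kappa\textstyle\sum_{i,i'}W_{ii'}\,v_{i',t-j(i,i')}&&\text{(network).}
\end{aligned}\tag{2}
$$
To define $q_i$, let $k_i$ be the sum of $W_{i''i'}$ over all pairs $(i'',i')$ for which slot $4i-3-j(i'',i')$ belongs to a neuron numbered higher than $i'$. Then set
$$q_i=p_i+\kappa(b_i-k_i)-\beta(2\Lambda+1)\in(0.4,0.8).$$

Condition (1) holds. Each positive channel has weight $1$ from the two $U$ terms, and its other weights have a negative sum. The window of neuron $i'<n$ has $g_I=\sum_iW_{ii'}\le0$, and the output window has $g_I=-1/2$.

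The biases affect only the negative weights $-q_i$. Therefore **$M$, $\mu$ and $\kappa$ depend on the biases only through $b_{\max}$.**

### 5.3 The Network from a Program

**Measuring devices.** The *probe* is a neuron with zero bias and no inputs, so it outputs only rectified noise. The *integrator* is a neuron $A$ with update
$$A\leftarrow\sigma\big(A+\tfrac12v_{\rm probe}-\tfrac18v_{\rm sub}\big).$$
The term $A$ is supplied by four relay neurons $\sigma(A/2)$, each with weight $1/2$. The neuron $v_{\rm sub}$ equals $1$ when the program issues a *subtract* command and $0$ otherwise.

The *latch* $z$ copies $A$ on a *load* command and otherwise follows $z\leftarrow\sigma(8z-3)$. The program can *read* it as low ($0$) or high ($1$).

We shall see that the mean input to the integrator is exactly
$$\theta_B=c_0\binom NB\alpha^B(1-\alpha)^{N-B},\qquad c_0=\frac{\alpha(1-\alpha)}{2\mu\kappa}.$$
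By Stirling's formula, $\log\theta_B=C_1-\frac12\log B+C_2/B+O(B^{-3})$. Hence, for large $B$,
$$\theta_B=\Theta(N^{-1/2}),\qquad|\theta_B-\theta_{B'}|\ge N^{-3/2}/C\quad\text{for all }B'\ne B.\tag{3}$$

**The program.** Its initial memory contains $M$ and $c_0$. A *wait* takes between $d$ and $d\cdot\operatorname{polylog}(d)$ steps, up to a constant factor in the upper bound.

1. Subtract nine times.
2. For $d=1,2,\dots$: load, wait and read. Stop at the first high reading and keep this $d$.
3. Repeat $d^{10}$ times: load, wait, read, wait, and subtract if the reading was high. If this takes $T$ steps and makes $\Sigma$ subtractions, set $\hat\theta=\Sigma/(8T)$.
4. Find $\hat B\le d^5$ with $\theta_{\hat B}$ nearest to $\hat\theta$, working to precision $d^{-10}$. Compute $r\in[0,1]$ with $|r-f(\hat B)|\le\epsilon/2$.
5. Run a timer for at least $d^{C_3}$ steps. Keep the output off for the first fraction $r$ of this time and on for the rest. Then *abort*.

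We shall show that $N^{0.24}\le d\le N^{0.26}$. The numbers $\theta_{B'}$ are products of polynomially many rationals, so floating-point arithmetic with $O(\log N)$ bits evaluates them accurately enough. The program thus uses $O(\log N)$ bits and polynomial time. For large $N$, the space constant and the time exponent do not depend on $M$ or $c_0$. Choose $C_3$ so that Step 5 takes a fraction $1-o(1)$ of the run.

**A sweeping machine.** We run the program on a machine with a finite control and a word over $\{0,1\}^k$, $k\ge2$. A step pops a symbol from an input stack and pushes one onto an output stack. When the input is empty, a step moves the output stack to the input, possibly adding one symbol, and a new *pass* begins. Commands, reading, output and abort are properties of the control state.

Such a machine simulates a Turing machine step in $O(1)$ passes. Choose $k$ so large that the word has length at most $0.1\log_8N$. In Steps 3 and 5 the length is fixed in advance, so time is measured exactly by counting passes.

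The program never repeats a configuration before it aborts. We may therefore add, on further tracks, a pass counter that never overflows in an intended run and causes an abort if it does. An empty word also causes an abort. This gives the following property.

> **(T)** From any configuration of length at most $\ell$, whatever the readings, the machine aborts or exceeds length $\ell$ within $2^{O(\ell)}$ steps.

**Encoding.** Each track of each stack is a real number. The empty stack is $3/16$, and pushing the bit $b$ maps $x$ to $(x+3+2b)/8$. Control states are distinct rationals in $(0,1)$. Let $x$ be the resulting vector and $x_0$ the initial configuration.

A *box* is specified by:

- a small closed interval around a control state other than abort;
- for each input track, the interval $[3/8,1/2]$ or $[5/8,3/4]$, or else $[1/8,1/4]$ for all of them;
- in reading states, the condition $|z|\le1/4$ or $|z-1|\le1/4$.

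The boxes are disjoint, and a machine step is affine on each. Extend it to a continuous piecewise-linear map $F(x,z)$ into the unit cube. Codes of non-aborting configurations, with $z\in\{0,1\}$ when reading, lie a fixed distance inside the boxes. So there is a continuous piecewise-linear $\Gamma(x,z)\in[0,1]$ that is $0$ near these codes and $1$ outside the boxes.

We add an *alarm* register $c$ and use the updates
$$
\begin{aligned}
x'&=\text{projection of }F(x,z)\text{ onto }\{\|\cdot-x_0\|_\infty\le\sigma(4-8c)\},\\
c'&=\min\big\{\max\{\Gamma(x,z),\sigma(8c-1)\},\ \sigma(7-8c)\big\}.
\end{aligned}\tag{4}
$$
If $c\le3/8$ then $x'=F(x,z)$. If $c\ge1/2$ then $x'=x_0$, and we call the round a *reset*.

**Compilation.** A continuous piecewise-linear function on a cube is a maximum of minima of affine functions, so a feed-forward circuit of $\sigma$-gates computes it. Place the registers $x,z,c,A$ first in the round and the gates after them. Give the subtract and output neurons input $2$ near the control states that switch them on, and $-1$ near the others.

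Replace each edge of large weight by enough relays $\sigma(v/2)$. Then add unused neurons that receive weight $-1/2$ until all column sums are non-positive. The result is a network as in Section 5.2, making one machine step per round.

The vector $x_0$ enters only through uniformly bounded biases. We can therefore fix $M,\mu,\kappa$ first and write $M$ and $c_0$ into $x_0$ afterwards. This completes the instance.

## 6 Analysis: Proof of Theorem 1

### 6.1 Intuition Behind the Proof

The variable $y_t$ records how far down the priority order the budget reaches. A pulse recurs every $L$ steps and acts as a clock, sending $y_t$ to each window in turn. At the probe's slot, the number of arms competing for the budget is exactly binomial with mean $B$. The mean overflow determines $B$.

One observation of the overflow is far too noisy. However, the integrator is exactly linear, so its errors average out and the frequency of subtractions reveals the mean. Once the program knows $B$, it uses the output to raise the pulse. This triggers bursts of urgent arms, which take the budget from the engaged patients.

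### 6.2 Preliminaries

We work with the two-sided stationary process under the Whittle index policy, with filtration $\mathcal F_t$. Let $\Delta_t$ be the empirical state distribution at time $t$ minus its conditional mean given $\mathcal F_{t-1}$. A *noise form* is a process $\sum_{k\ge0}\langle a_k,\Delta_{t-k}\rangle$ with fixed coefficients satisfying $\|a_k\|_\infty\le C\gamma^k$.

Let $H_t$ be the urgent mass. Let $m_t(I)$ be the mass at $s_I$, with $m_t(E)$ the mass of patients. Let $\mu u_{I,t}$ be the part of $m_t(I)$ that takes the non-default action, the default for patients being active. Define
$$\mu y_t=\alpha-H_t-\sum_{\operatorname{sgn}(I)=-1}m_t(I),\qquad\zeta_t=\sum_I\big|m_t(I)/\mu-|I|\big|.$$

**Lemma 2.** *The deviations $m_t(I)/\mu-|I|$ are noise forms. There is a noise form $\xi_t$ such that, under any policy,*
$$y_t=\sum_{I,j}w_{I,j}u_{I,t-j}+\xi_t.$$
*Under the Whittle index policy, $u_{I,t}=\phi_{I_t}(y_t)$, where the intervals $I_t$ have lengths $m_t(I)/\mu$ and are laid out from $0$ in the original order.*

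Thus (2) holds with $\xi_t$ added and with endpoints displaced by at most $\zeta_t$.

**Lemma 3.**

1. *Let $\chi_t$ be a noise form. Let $\iota_t\in[-1,1]$ be $\mathcal F_{t-\lceil N^{0.1}\rceil}$-measurable and vanish outside a fixed set of $T$ times. Then*
$$\mathbb P\Big[\Big|\sum_t\iota_t\chi_t\Big|>x\sqrt T+CT\gamma^{N^{0.1}}\Big]\le2e^{-Nx^2/C}.$$
2. *(Steering.) Let $e_t$ be predictable and supported on $\mathcal T=[t_0+\log^2N,\,t_0+T]$, with $|e_t|\le\eta/8$ and $\sum e_t^2\le K$. Suppose $\delta'\ge N^{-1/2}$ and $Te^{-N\delta'^2/C}\to0$. Then, for large $N$ and given any $\mathcal F_{t_0}$, with probability at least $e^{-C(NK+1)}$,*
$$|\xi_t-e_t|+\zeta_t\le\delta'\quad\text{for all }t\in\mathcal T.$$

We call $e_t$ a *push*, $K$ its *cost*, and $\delta'$ the *tolerance*. All lemmas of this section are proved in Appendix C.

### 6.3 Analysis

Fix a small constant $\delta_0$. The *clock runs* at time $t$ if, during the last $2J$ steps, $|\xi|+\zeta\le\delta_0$, $U\ge9/4$ on one residue class modulo $L$, and $U=0$ on all other classes. We label that class $0$.

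**Lemma 4.** *For small enough $\delta_0$:*

1. *The clock runs at time $0$ with probability $1-o(1)$. It keeps running, on the same class, while $|\xi_t|+\zeta_t\le\delta_0$.*
2. *While it runs, at times $t\equiv4i-3$,*
$$v_{i,t}=\min\Big\{\Big(b_i+\sum_{i'}W_{ii'}v_{i',t-j(i,i')}+\chi_{i,t}\Big)^+,\ 1+\chi'_{i,t}\Big\}.\tag{5}$$
*Here $\chi_{i,t}+\xi_t/\kappa$ and $\chi'_{i,t}$ are fixed linear combinations of the deviations $m_{t'}(I)/\mu-|I|$ with $t-J\le t'\le t$.*
3. *While it runs, $y_t>-\Lambda-1/2$. If the output has been $0$ for the last $C$ rounds, then $y_t>-0.9$. If it has been at least $0.9$ for the last $C$ rounds, then $y_t\le-\Lambda$ at times $t\equiv3$.*

By (5), a push at a register's slot shifts that register by a chosen amount. A *kick at depth $\ell$* is a push that rounds the register to a multiple of $8^{-\ell}$, up to $O(\delta')$. It costs $O(8^{-2\ell})$.

We next define a forecast $\iota$ of the subtract command. Take the registers $\lceil N^{0.1}\rceil$ rounds earlier and decode them as the nearest configuration of length at most $0.1\log_8N$. Run the machine forward with all readings low, and set $\iota=1$ if it subtracts in the current round and $\iota=0$ otherwise.

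Put $\delta=N^{-0.49}$ and $T_N=\lfloor\exp(N^{0.001})\rfloor$.

**Lemma 5.** *With probability $1-o(1)$, the following hold throughout $[0,T_N]$.*

- *(a) The clock runs, and $\|\Delta_t\|_1$, $|\xi_t|$ and $\zeta_t$ are at most $\delta$.*
- *(b) Over any $T$ consecutive rounds, the sums of $\chi_i$, of $\iota\chi_i'$, and of $\frac12v_{\rm probe}-\theta_B$, each taken at its neuron's slot, are at most $\delta\sqrt T$ in absolute value.*
- *(c) No register $v$ stays in $[1/8,7/8]$ for $N^{0.2}$ consecutive rounds in each of which its noiseless update is $\pm8v$ plus an integer.*

The next two lemmas show that the machine starts itself and then counts correctly.

**Lemma 6.** *With probability $1-o(1)$, a reset occurs in $[0,\exp(\log^5N)]$.*

**Lemma 7.** *On the event of Lemma 5, after any reset, the registers follow the program for as long as $c\le3/8$ and $t\le T_N$, with $\Gamma=0$ until it aborts. A run that completes Step 4 has $N^{0.24}\le d\le N^{0.26}$ and $\hat B=B$.*

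The last lemma shows that only the engaged patients matter for the ratio.

**Lemma 8.** *Let a policy have average reward $V$, and let it activate an average mass $X$ of engaged patients. Then $V-V^0\le X+13\mu$. If the average mass of passive urgent arms is $o(1)$, then also $V-V^0\ge X-o(1)$. Moreover,*
$$\mu\Lambda/2-o(1)\le V_B^*-V^0\le\mu\Lambda/2+13\mu.$$

**Proof of Theorem 1.** Work on the events of Lemmas 5 and 6, and start after the first reset.

While $c\in(1/8,1/4)\cup(3/4,7/8)$, the next $x$ either continues the run or equals $x_0$. By Lemma 7, $\Gamma=0$, so the update of $c$ is $8c-1$ or $7-8c$. By Lemma 5(c), $c$ leaves this set within $N^{0.2}$ rounds. If it enters $[0,1/8]$, it drops to $O(\delta)$ and the run continues. Otherwise (4) gives $(x,c)=(x_0,0)+O(\delta)$ within two rounds.

From then on $c=O(\delta)$ until the program aborts. An abort makes $\Gamma=1$ and gives $(x_0,0)+O(\delta)$ two rounds later. Thus all but $o(T_N)$ of the interval consists of complete runs. Each finds $\hat B=B$ and the same $r$, with $|r-f(B)|\le\epsilon/2$. The output is off for a fraction $r+o(1)$ of the time, and switches only $O(1)$ times per run.

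Let $Y_t$ be the engaged mass and $X_t$ its activated part. Then
$$Y_{t+1}=\gamma X_t+\eta\mu\Lambda/2+O(\delta).$$
Apply Lemma 4(3). While the output is off, every patient is served, so $X_t$ converges geometrically to $\mu\Lambda/2+O(\delta)$. While it is on, $X_t\le\mu+O(\delta)$ once per round, so $X_t\le\mu+\eta L+O(\delta)\le2\mu$ at every step. Urgent arms are always served.

By stationarity, long-run averages equal expected averages over $[0,T_N]$. Lemma 8 therefore gives
$$r\mu\Lambda/2-o(1)\le V_B^W-V^0\le r\mu\Lambda/2+15\mu+o(1).$$
Dividing by $V_B^*-V^0$ yields $|\rho_B-r|\le30/\Lambda+o(1)$. Since $\Lambda\ge100/\epsilon$, the theorem follows. ∎

## 7 Conclusions

Identical arms, indexability and positive transition probabilities do not give the Whittle index policy a many-arm limit. Up to a fixed error, its performance can follow any log-space function of the budget. The attractor condition is thus responsible for the existence of the limit as well as its value. Rolling-horizon mean-field planning remains near-optimal on the same instances [9].

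Our instances have many states and exactly tuned parameters, and we do not claim that they are typical. It remains open whether non-convergence can persist under all small perturbations of an instance, and whether the gap between $\log B$ and $\log^2B$ can be closed.

## A Appendix for Section 4

**Proof of Theorem 2.** Under the Whittle index policy, the state counts form an irreducible chain on at most $(N+1)^{|S|}$ states. Each transition probability is a sum of polynomially many products of multinomial coefficients and powers of fixed rationals. By Cramer's rule, $V_B^W$ is a ratio of integer determinants of polynomial size.

Iterated sums, iterated products, determinants and division of integers can be computed in log-squared space [3]. So $O(\log^2N)$ bits suffice to approximate $V_B^W$. For positive instances, $V_B^*$ converges to the value of the stationary linear relaxation [9, Theorem 1]. For large $B$, we may replace it by this rational constant. ∎

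## B Appendix for Section 5

**Proof of Lemma 1.** Let $V$ be the optimal $\gamma$-discounted value function of $P^\circ$ at price $\lambda$. Since $P=\gamma P^\circ+\eta\nu$, it solves the average-reward optimality equation of $P$ with gain $\eta\nu^\top V$. The two problems have the same active-minus-passive q-value differences.

For urgent, lapsed and idle states, these differences are $2-\lambda$, $\lambda_0-\lambda$ and $-\lambda$. For an engaged patient, always acting is worth $(1-\lambda)/\eta$ and being passive is worth $\gamma(\lambda_0-\lambda)^+/\eta$. So the index is $1$.

Both actions at $s_I$ lead back to $s_I$ after $J+1$ steps. Acting lowers the discounted number of urgent visits on the way by $g_I$. The difference is therefore
$$r_I-\lambda-g_I\big[(2-\lambda)^+-(-\lambda)^+\big].$$
Its slopes are $-1$ and $g_I-1$, both negative, and it vanishes at $\lambda_I$. ∎

## C Appendix for Section 6

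### C.1 Dynamics and Noise

**Proof of Lemma 2.** The mass at a loop position equals $\gamma$ times the previous mass at the preceding position, plus $\eta\mu|I|$, plus a linear function of $\Delta_t$. Iterating shows that its deviation from $\mu|I|$ is a noise form. The total patient and coin masses are handled in the same way.

Now apply this recursion along each branch for $j$ steps. Up to a constant and a noise form, the urgent mass at position $j$ of loop $I$ is
$$w_{I,j}^+\big(m_{t-j}(I)-\mu u_{I,t-j}\big)+w_{I,j}^-\,\mu u_{I,t-j}.$$
Summing gives $H_t=\bar H-\mu\sum w_{I,j}u_{I,t-j}-\mu\xi_t$ for a noise form $\xi_t$. The constant $\bar H$ is the mean under default actions, which is $\alpha-\mu(\Lambda+1)$. Substituting in the definition of $y_t$, and absorbing the deviations of the $m_t(I)$ into $\xi_t$, gives the equation.

By Lemma 1, the Whittle index policy serves the urgent arms and then the channels from left to right. The quantity $\mu y_t$ is the signed budget left on reaching $0$. This gives $u_{I,t}=\phi_{I_t}(y_t)$. ∎

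**Proof of Lemma 3.** (1) Given the past, $\langle a,\Delta_t\rangle$ is an average of $N$ independent, centered, bounded variables. It is sub-Gaussian with variance proxy $\|a\|_\infty^2/N$.

Drop the terms of $\chi_t$ with lag at least $\lceil N^{0.1}\rceil$, at a total cost of $CT\gamma^{N^{0.1}}$. What remains is $\sum_{t'}\langle a_{t'},\Delta_{t'}\rangle$ with predictable coefficients. Their norms have deterministic bounds that are at most $C$ each and sum to at most $CT$. The Azuma–Hoeffding inequality gives the claim.

(2) Let $\bar m_t\ge\eta\mu$ be the conditional mean of the coin mass at time $t$. Define a law $\mathbb Q$ under which an arm arriving in the coin at time $t$ is urgent with probability $p_0-\mu e_t/\bar m_t\in[1/8,5/8]$. Its relative entropy with respect to $\mathbb P$ is at most $CNK$.

The change moves mean mass $\mu e_t$ between two states with identical transitions. So it adds $e_t$ to $\xi_t$ and affects no other term of the forms in Lemma 2. Under $\mathbb Q$, therefore, $\xi_t-e_t$ and the mass deviations are noise forms in the $\mathbb Q$-martingale differences. On $\mathcal T$, the terms from before $t_0$ contribute $o(N^{-1/2})$.

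A union bound gives $\mathbb Q(\mathcal E)\ge1/2$ for the stated event $\mathcal E$. We conclude with the entropy inequality
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.\qquad∎$$

### C.2 The Clock

**Proof of Lemma 4.** Assume $|\xi_t|+\zeta_t\le\delta_0$, and write $\bar U_t=\max(U_{t-L},U_{t-2L})$.

*Two estimates.* Without the addressing and burst terms, $y_t>-1/4$. So a window can be nonempty only if one of those terms is nonzero. At the earlier time that causes that term, the channel $[0,1]$ is full.

A nonzero network term at time $t$ therefore has such a cause at an odd lag of at most $J$. A nonzero output term has one at lag $4i$ or $6+rL$. This lag is a multiple of $L$ only when it equals $L$, and then $u^2_{t-L}>0$. In all other cases, half of the inhibition term outweighs both terms. Hence
$$y_t\le\bar U_t+\kappa\,\mathbf 1\{u^2_{t-L}>0\}-\frac\beta2\sum_{j\le J,\ L\nmid j}u^1_{t-j}+\xi_t.\tag{6}$$

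If only class $0$ has had $U>0$ during the last $2J$ steps, windows are nonempty only at odd times. Then, for $t\equiv0$,
$$y_t=\tfrac12(U_{t-L}+U_{t-2L})+\psi(U_{t-L})+\tfrac\kappa2v_{n,t-3}+\xi_t+O(\zeta_{t-L}),\tag{7}$$
where $\psi(U)=\frac\kappa8\big(\sigma(U-1)-2\sigma(U-2)\big)$. The function $U/2+\psi(U)$ is increasing, and $\psi\ge0$ on $[0,5/2]$.

*Persistence.* If the clock runs, (6) gives $y_t<0$ outside class $0$. In class $0$, (7) gives $y_t\ge9/4+\kappa/16-O(\delta_0)$. So the clock keeps running.

*Starting.* Fix a small $h>0$ and steer with tolerance $h/C$. First push by $-h$ at every step.

By (6), once a class has $\bar U\le3/4$, its $\bar U$ falls by $h/2$ every two rounds until it is $0$. If instead a class keeps $\bar U>3/4$ for the first $100/\beta$ rounds, then during that time $y_t\le\bar U_t-\beta/4$ in every other class, and those classes vanish. So after $O(1/h)$ rounds at most one class is nonzero. Label it $0$, choosing any class if none survives.

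Now push by $+h$ in class $0$ and by $-h$ elsewhere. The other classes stay at zero by (6). By (7), the smaller of the last two values in class $0$ rises by $h/2$ every two rounds until it exceeds $2.4$. After $O(1/h)$ more rounds the clock runs.

The total cost is $O(h)$, so each such trial succeeds with conditional probability at least $e^{-C(hN+1)}$. In $e^{2ChN}$ steps, some trial succeeds with probability $1-o(1)$. By Lemma 3(1), the noise exceeds $\delta_0$ in this period with probability at most $Ce^{2ChN-N\delta_0^2/C}$, which is $o(1)$ for small $h$. Stationarity gives part 1.

*The network.* While the clock runs, at the slot of neuron $i$,
$$y_t=-q_i-\beta(2\Lambda+1)+(\text{network term})+O(\delta_0).$$
This is within $1/(8n)$ of $-p_i$. So windows $i'<i$ are full at that slot and windows $i'>i$ are empty.

Consequently, each channel value entering this $y_t$ is either an intended input $v_{i',t-j(i,i')}$, or is full or empty in a fixed pattern. A full channel has value exactly $m_{t'}(I)/\mu$. Nominally, the full windows contribute $-\kappa k_i$. Substituting the definition of $q_i$ and measuring $y_t$ from the displaced edge of window $i$ gives (5).

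*The output.* Only the slot $t\equiv3$ receives the burst term, which is at least $-\Lambda-O(\delta_0)$. This gives the first bound in part 3.

Suppose the output is $0$. Since $\psi\le-\kappa/16$ on $[11/4,\infty)$, (7) drives $\bar U$ down to at most $11/4$ in $O(1)$ rounds and keeps it there. Then $u^4=0$ and the bursts stop.

Suppose the output is at least $0.9$. By (7), the pulse rises by at least $\kappa/4$ every two rounds until $[3,4]$ is full. The burst and inhibition terms then give $y_t\le-\Lambda$ at $t\equiv3$. ∎

### C.3 The Measurement

**Proof of Lemma 5.** Part (a) and the first two sums in (b) follow from Lemmas 3(1) and 4(1). We take a union bound over the $L$ possible clock classes and at most $T_N^2$ intervals.

*The probe.* At a probe slot $t$, let $Z_t$ count the arms whose index is at least that of the probe's decision state. By (a) the probe is not saturated, so
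$$v_{\rm probe}=(Z_t-B)^+/(N\mu\kappa).$$

Generate each arm from its own independent random variables, which determine its redraws and its urgent labels. Its component and loop position do not depend on any action. Whether it is counted in $Z_t$ depends on an action only if it is at position $j$ of a loop $I$ with $w_{I,j}\ne0$, and then only on its action at time $t-j$.

The probe has no inputs. By the proof of (5), every such channel was full or empty at time $t-j$, in a fixed pattern. So all arms at $s_I$ took the same prescribed action.

Let $\tilde Z_t$ be the count obtained by imposing these prescribed actions. It is defined whether or not the clock runs, and equals $Z_t$ when it does. It is a sum of $N$ independent, identically distributed indicators.

Take expectations in Lemma 2 under the prescribed actions. The probe's bias is zero, so the mean of $y_t$ equals the mean position of the right edge of its window. Equivalently, $\mathbb E\tilde Z_t=B$. Thus $\tilde Z_t\sim\mathrm{Bin}(N,\alpha)$. De Moivre's identity [6] states that, for integer $B=\alpha N$,
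$$\mathbb E(\tilde Z_t-B)^+=N\alpha(1-\alpha)\,\mathbb P[\tilde Z_t=B].$$
So $(\tilde Z_t-B)^+/(2N\mu\kappa)$ has mean $\theta_B$.

Replace this variable by $0$ if it exceeds $N^{-0.498}$, or if some arm was not redrawn in the last $m=\lceil N^{0.002}\rceil$ steps. This changes it with probability at most $\exp(-N^{0.002}/C)$, and changes its mean by a comparable amount. The modified sequence is $m$-dependent.

Split it into $m$ independent subsequences and apply Hoeffding's inequality to each. A sum of $T$ terms then deviates from its mean by more than $\delta\sqrt T/2$ with probability at most $2m\exp(-N^{0.01}/C)$. A union bound completes (b).

*Part (c).* Take the tolerance $\delta'=N^{-1/2}(\log N)^{1/4}$. Kick the register at a depth $\ell$ for which $8^{-\ell}$ is a large constant multiple of $\delta'$, up to a factor of $8$. If the next $\ell$ updates have the stated form, the register ends within $C8^\ell\delta'<1/8$ of an integer, and so leaves $[1/8,7/8]$.

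A trial takes $O(\log^2N)$ steps and succeeds with conditional probability at least $e^{-C\sqrt{\log N}}$. All trials within $N^{0.2}$ rounds fail with probability at most $\exp(-N^{0.1})$. A union bound over starting times finishes the proof. ∎

**Proof of Lemma 6.** Take the tolerance $\delta'=N^{-1/2}\log N$ and a depth $\ell$ with $8^\ell=\Theta(\sqrt N/\log^2N)$, so that $8^\ell\delta'\to0$. A trial kicks the first input track at depth $\ell$ at most three times:

- at the start;
- at the beginning of the next pass;
- at the beginning of the pass following the first pass with more than $\ell$ pops.

Suppose that the clock runs, the steering succeeds, and no reset occurs. By (4), either $c\in[1/4,1/2)$ or $\Gamma=1$ would cause a reset in the next round. So every step starts in a box and equals $F$ up to $O(\delta')$.

A pop multiplies a track by $8$ and subtracts an integer. After a kick and $\ell$ pops, the first track would be within $o(1)$ of an integer, and so outside all boxes. Hence the first two passes each end within $\ell$ steps.

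The first pass ends by emptying the output stack. The second therefore produces the code of a genuine word of length at most $\ell+1$. Pushes contract errors and each pass starts a fresh output stack. So errors stay $O(8^\ell\delta')=o(1)$ while the length is at most $\ell+2$, and the registers make true machine steps.

By (T), within $2^{O(\ell)}=N^{O(1)}$ rounds the machine aborts or makes a pass with more than $\ell$ pops. An abort lies outside all boxes. In the other case the third kick is applied. The second track prevents that pass from ending within $\ell$ pops, so the state again leaves the boxes. Both cases are contradictions.

Thus a successful trial of polynomial length forces a reset. By Lemma 3(2), each trial succeeds with conditional probability at least $\exp(-C\log^4N)$. Repeating trials until time $\exp(\log^5N)$ and using Lemma 5(a) proves the claim. ∎

**Proof of Lemma 7.** We argue by induction along the run. The word has length at most $0.1\log_8N$, so stack errors are $O(\delta N^{0.1})$. This is much smaller than the distance between distinct codes. The steps are therefore correct, with $\Gamma=0$, provided the latch is near $0$ or $1$ whenever it is read.

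The latch settles within one round once it is outside $(3/8,1/2)$. So a loaded value at most $3/8$ reads low, and one at least $1/2$ reads high. By Lemma 5(c), every loaded value settles within $N^{0.2}+2$ rounds.

*Steps 1 and 2.* After Step 1, $A=O(\delta)$. Apart from subtractions, $A$ changes by $O(\delta)$ per round. It stays below $1/4$ for $N^{0.49}/C$ rounds, during which the latch settles at once and reads low. By then $d\ge N^{0.24}$, so all later readings are settled too.

While $A\le3/4$, clipping in the integrator and its relays can only increase $A$. By (5) and Lemma 5(b), $T$ rounds without subtraction increase $A$ by at least
$$\theta_BT-C\delta\sqrt T.\tag{8}$$
By (3), a high reading occurs within $N^{0.51}$ rounds. Hence $d\le N^{0.26}$.

*Step 3.* During one repetition, $A$ changes by $o(1)$ apart from a subtraction. A subtraction always follows a load with $A\ge1/2$, and only follows one with $A\ge3/8$. Between subtractions, (8) is at least $-O(\delta^2/\theta_B)=-o(1)$. Therefore
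$$A\in[1/4-o(1),\ 1/2+o(1)]$$
throughout Step 3, and neither the integrator nor its relays is ever clipped.

Each subtraction comes at least $d$ rounds after the last reading, so the forecast $\iota$ is correct. Thus $v_{\rm sub}=\iota(1+\chi'_{\rm sub})$ exactly. Sum (5) for the integrator and its relays over the $T$ rounds of Step 3 and apply Lemma 5(b). This gives
$$|\theta_BT-\Sigma/8|\le C+C\delta\sqrt T.$$
Since $T\ge d^{11}\ge N^{2.64}$, we obtain $|\hat\theta-\theta_B|\le N^{-1.8}$.

*Step 4.* We have $B\le d^5$, and the working precision is at most $N^{-2.4}$. By (3), $\hat B=B$. ∎

### C.4 Rewards

**Proof of Lemma 8.** Let $a_I$ be the average active mass at $s_I$, and let $H^0$ be the average urgent mass when no arm is ever activated. Under any policy, the average urgent mass is $H^0-\sum_Ig_Ia_I$. From (2),
$$H^0\le\mu\Big(1+\sum_{I,j}|I|\,\big(\operatorname{sgn}(I)\,w_{I,j}\big)^+\Big)\le6\mu.$$
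If all urgent arms are served, the loops and the coin together improve on never acting by
$$\sum_Ir_Ia_I+2\Big(H^0-\sum_Ig_Ia_I\Big)=2H^0+\sum_I\lambda_I(1-g_I)a_I.$$
Lapsed patients add between $0$ and $\lambda_0\mu\Lambda$. By the choice of $\lambda_0$, the total lies in $[0,13\mu]$. Passive urgent arms reduce it by twice their mass. This proves the first two claims.

The arms whose latest redraw was to the engaged state number $\mathrm{Bin}(N,\mu\Lambda/2)$, and they include all engaged patients. So $X\le\mu\Lambda/2$ under any policy.

Since $\mu\Lambda/2<\alpha$, this number exceeds $B$ only with exponentially small probability. Serving just the engaged patients therefore improves on never acting by $\mu\Lambda/2-o(1)$. If exactly $B$ arms must be activated, the surplus can be spent on the absorbing idle state, again except with exponentially small probability. ∎
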